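# Sharp Concentration and Exact Minimax Risk for the Uniform Fourier Dependence Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the uniform Fourier dependence measure (UFDM) can be estimated. For sample size $n$, total dimension $d$ and frequency radius $t$, put $r=\sqrt{d\log t/n}$. Under a second moment condition, we prove an exponential concentration bound for the empirical UFDM with leading term at most $\sqrt2\,r$. The leading term is $r$ under independence, and under arbitrary dependence when the marginal characteristic functions vanish at infinity. Once $t$ exceeds an absolute constant, the minimax risk over standardised laws has order $\min\{1,r\}$ for all $n$ and $d$. We also find the exact asymptotic risk over the couplings of any two densities with finite second moments. The empirical UFDM has worst-case risk $(1+o(1))r$, whereas the minimax risk is $(1/2+o(1))r$ and is attained by subtracting $r/2$. Applications give the sharp detection threshold for independence testing and an exact minimax risk for the untruncated measure.

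**Keywords:** statistical dependence; characteristic functions; uniform norm; concentration; minimax estimation; independence testing

## 1. Introduction

Dependence measures are used as test statistics and as training objectives, and both uses require control of their sampling error. Daniušis, Juneja, Kuzma and Marcinkevičius [1] introduced UFDM, described its structural properties, and proved a concentration bound for its empirical estimator.

We sharpen that bound, which is the quantitative part of their main result, and compare it with the best possible performance of any estimator. Section 2 reviews earlier bounds. Section 3 states the results, Section 4 gives applications, and Section 5 describes what remains open. All proofs are in Appendix A. Our contributions are of two kinds:

- **Upper bounds.** We prove a concentration inequality with absolute constants under the moment assumption of [1]. Its leading constant is optimal both for independent vectors and for arbitrary couplings of densities.
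- **Lower bounds.** We obtain the minimax order in every dimension, the exact minimax constant for given marginal densities, and the exact threshold for detecting dependence.

### 1.1. Characteristic Function IPM

Let $Z=(X,Y)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}$ have law $P$, and put $d=d_X+d_Y$ and $P_0=P_X\otimes P_Y$. Denote the joint and marginal characteristic functions (CFs) by $\phi,\phi_X,\phi_Y$. For $\gamma=(\alpha,\beta)$, let

$$\Delta(\gamma)=\phi(\gamma)-\phi_X(\alpha)\phi_Y(\beta).$$

Let $\Delta_n$ be the same expression formed from the empirical CFs (ECFs) of an i.i.d. sample $Z_1,\dots,Z_n$. UFDM is the integral probability metric (IPM) between $P$ and $P_0$ generated by the functions $e_\gamma(z)=e^{i\gamma^Tz}$. The measure, its truncation and its empirical estimator are

$$U=\sup_\gamma|\Delta(\gamma)|,\qquad U^t=\sup_{\|\gamma\|\le t}|\Delta(\gamma)|,\qquad U_n^t=\sup_{\|\gamma\|\le t}|\Delta_n(\gamma)|.$$

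All three lie in $[0,1]$ by Theorem 1 of [1]. Our upper bounds control the larger error

$$D_n=\sup_{\|\gamma\|\le t}|\Delta_n(\gamma)-\Delta(\gamma)|\ \ge\ |U_n^t-U^t|.$$

### 1.2. Minimax Framework

Let $\mathcal P$ be the class of laws with $\mathbb E\|Z\|^2\le d$. This is only a normalisation of the second moment: replacing $Z$ by $Z/s$ and $t$ by $st$ leaves $U^t$, $U_n^t$ and $D_n$ unchanged. For a class $\mathcal C$, define

$$\mathcal R(\mathcal C)=\inf_{\widehat U}\sup_{P\in\mathcal C}\mathbb E_P|\widehat U-U^t(P)|,$$

where the infimum is over all estimators. For $t\ge3$, put

$$r=\sqrt{\frac{d\log t}{n}},\qquad \epsilon_t=\sqrt{\frac{\log(e\log t)}{\log t}},\qquad \eta=r+\epsilon_t.$$

Unless stated otherwise, limits refer to sequences satisfying

$$t\to\infty,\qquad \frac{d\log t}{n}\to0. \tag{1}$$

The letters $c,C$ denote positive absolute constants, which may change between lines.

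## 2. Previous Work

**Concentration of UFDM.** Let $L$ and $\sigma^2$ be the mean and variance of $\|X\|+\|Y\|+\|Z\|$. Theorem 3 of [1], with the constant from its proof, states that for $\varepsilon>1/n$,

$$\Pr(|U_n^t-U^t|>\varepsilon)\le2\Big(\frac{18Lt}{\varepsilon}\Big)^d\exp\Big(-\frac n{18}\Big(\frac\varepsilon2-\frac1n\Big)^2\Big)+\frac{\sigma^2}{nL^2}. \tag{2}$$

This is informative only if $n\varepsilon^2>72d\log(18Lt/\varepsilon)$, and its last term decays only polynomially. No lower bound is given in [1].

**ECFs.** Csörgő and Totik [2] identified $\log t=o(n)$ as the range of uniform consistency, and Csörgő [3] studied independence tests based on $\Delta_n$. The closest finite-sample result we know is Theorem 1 of Sriperumbudur and Szabó [4]. For real CFs, it gives exponential concentration with a term $32\sqrt{2d\log(2t+1)/n}$. When $\mathbb E\|Z\|^2=d$, it has a further term of order $\sqrt{d\log d/n}$.

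**Random trigonometric sums.** Salem and Zygmund [5] found the order of the maximum of a random trigonometric polynomial. Halász [6] found the exact constant for consecutive frequencies with random signs. Our problem requires that constant for arbitrary frequencies and weights.

**Methods.** We use Gaussian smoothing with a relative entropy bound, as in Catoni and Giulini [7], and Chatterjee's comparison and replacement arguments for smooth maxima [8,9]. Rotating two Gaussian copies is familiar from work on sharp inequalities, such as [10]. The lower bound uses the truncated second moment method [11]. Removing low-order Hermite coefficients along a hidden direction follows [12]. Minimax estimation of norms in Gaussian models is discussed in [13].

### Motivation

An ECF error is complex, but its variance may lie almost entirely in one real direction. A union bound must allow for this at every frequency, and so loses a factor $\sqrt2$. Lemma A1 avoids this loss for arbitrary frequencies and weights. It lets us treat singular joint laws, whose CFs need not decay.

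A second gain comes from asymmetry. The empirical supremum can overestimate by about $r$, but it underestimates by only $O(n^{-1/2})$ on average. Recentring it therefore halves the worst-case error.

## 3. Proposed Bounds

### 3.1. Estimator Convergence

We measure the decay of the marginal CFs by

$$b(R)=\max\Big\{\sup_{\|\alpha\|>R}|\phi_X(\alpha)|,\ \sup_{\|\beta\|>R}|\phi_Y(\beta)|\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P\in\mathcal P$, $n\ge1$ and $t\ge3$. Take any one of the following values of $\kappa$:*

1. $\kappa=\sqrt2$;
2. $\kappa=\sqrt{1+64U}$;
3. $\kappa=1+2b(R)+C\sqrt{\log R/\log t}$, *for any $R\ge3$.*

*Then $\mathbb ED_n\le(\kappa+C\eta)r$, and for every $\ell>0$,*

$$\Pr\Big(D_n>(\kappa+C\eta)r+\sqrt{\frac{2\ell}{n}}+\frac{C\ell}{n}\Big)\le2e^{-\ell}. \tag{3}$$

*Moreover,*

$$\mathbb E(U^t-U_n^t)_+\le\frac2{\sqrt n}. \tag{4}$$

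**Proof.** See Appendix A.2. □

**Comparison with earlier bounds.** Case 1 has the same hypotheses as (2), apart from the normalisation and $t\ge3$. It removes the polynomial failure probability and the factor $L/\varepsilon$ inside the logarithm, and it lowers the leading constant from $\sqrt{72}$ to $\sqrt2$. The term of order $\sqrt{d\log d/n}$ in [4] also disappears. Cases 2 and 3 give leading constant $1$ near independence and for decaying marginal CFs.

**Remark on the deviation term.** For independent uniform signs $X,Y$ and $t\ge3$, $D_n$ is the absolute sample covariance. Hence $\sqrt nD_n$ converges in law to $|N(0,1)|$, and the coefficient $2$ in $\sqrt{2\ell/n}$ cannot be reduced.

### 3.2. Estimator Optimality

Let $\mathcal F$ be the class of all joint laws with given marginals, in either of two settings:

- **(I)** The dimensions and marginals are fixed. Both marginals have densities and finite second moments.
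- **(II)** The marginals are standard Gaussian. The dimensions may vary arbitrarily with $n$.

**Proposition 1.** *In either setting, for every $0<\delta\le1/2$ there are $t_0,u_0>0$ with the following property. If $t\ge t_0$ and $0<u\le\min\{u_0,(1-\delta)r\}$, then there are laws $P_\gamma\in\mathcal F$ and a probability measure $\mu$ such that*

$$U^t(P_\gamma)\ge(1-\delta)u,\qquad \mathrm{TV}\Big(P_0^n,\int P_\gamma^n\,\mu(d\gamma)\Big)\le\delta.$$

*In setting (II), $t_0$ and $u_0$ depend only on $\delta$.*

**Proof.** See Appendix A.3. □

This lower bound matches Theorem 1 and yields the exact risks.

**Theorem 2.** *In either setting, under (1),*

$$\sup_{P\in\mathcal F}\mathbb E_P|U_n^t-U^t|=(1+o(1))\,r,\qquad \mathcal R(\mathcal F)=\Big(\frac12+o(1)\Big)r.$$

*The estimator $(U_n^t-r/2)_+$, which does not use knowledge of the marginals, is asymptotically minimax.*

**Theorem 3.** *There is an absolute constant $t_0$ such that, for all $n,d_X,d_Y\ge1$ and $t\ge t_0$,*

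$$c\min\{1,r\}\le\mathcal R(\mathcal P)\le\sup_{P\in\mathcal P}\mathbb E_P|U_n^t-U^t|\le C\min\{1,r\}.$$

*Under (1), we have $(1/2-o(1))r\le\mathcal R(\mathcal P)\le(1/\sqrt2+o(1))r$.*

**Proof of Theorems 2 and 3.** See Appendix A.4. □

**Interpretation via sample size.** For $t\ge t_0$ and $\varepsilon$ below an absolute constant, order $d\log t/\varepsilon^2$ observations are necessary and sufficient for expected error $\varepsilon$. Necessity holds even when the marginals are known to be Gaussian and $Y$ is scalar.

## 4. Applications

### 4.1. Independence Tests

For testing, the moment condition alone gives the exact constant. Let the null hypothesis consist of all product laws in $\mathcal P$.

**Corollary 1.** *Assume (1) and fix $0<\delta<1$.*

1. *Reject when $U_n^t>(1+\delta)r$. Against $\{P\in\mathcal P:U^t\ge(1+2\delta)r\}$, both worst-case error probabilities tend to zero.*
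2. *Against $\{P\in\mathcal P:U^t\ge(1-\delta)r\}$, the sum of the worst-case error probabilities of any test is at least $1-o(1)$.*

**Proof.** See Appendix A.4. □

### 4.2. Estimation without Truncation

Proposition 2 of [1] gives consistency for $U$ without a rate. A decay condition on $\Delta$ yields the optimal rate and its constant.

**Corollary 2.** *Fix $d_X,d_Y$ and $s>0$. Let $\mathcal F_s$ consist of the laws with standard Gaussian marginals such that $|\Delta(\gamma)|\le\|\gamma\|^{-s}$ for all $\gamma\ne0$. As $n\to\infty$,*

$$\inf_{\widehat U}\sup_{P\in\mathcal F_s}\mathbb E_P|\widehat U-U|=(1+o(1))\sqrt{\frac{d\log n}{8sn}}.$$

*The estimator $(U_n^t-r/2)_+$ with $t=n^{1/(2s)}$ attains this risk.*

**Proof.** See Appendix A.4. □

## 5. Conclusions

**Results.** The empirical UFDM has the optimal order of error in every dimension. For given marginal densities, its worst-case risk is asymptotically twice the minimax risk, and a deterministic correction closes this gap. The threshold for detecting dependence is $\sqrt{d\log t/n}$, with constant one.

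**Limitations.** Over the whole class $\mathcal P$, we locate the estimation constant only between $1/2$ and $1/\sqrt2$. We have not evaluated $C$, and $\epsilon_t$ decreases slowly, so the bounds do not replace permutation calibration at moderate $t$. Like (2), they concern the global supremum, which a gradient method need not find.

**Future work.** It remains open whether Theorem 1 holds with $\kappa=1$ throughout $\mathcal P$. That would give the minimax constant $1/2$ on the whole class.

## Appendix A

Write $H=d\log t=nr^2$ and $\mathbb G_nf=n^{-1/2}\sum_j(f(Z_j)-\mathbb Ef(Z))$. We use two standard inequalities.

*Bounded differences* [14]. If changing one observation changes $F$ by at most $a/\sqrt n$, then

$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{a^2\lambda^2/8}\qquad(\lambda\in\mathbb R). \tag{A1}$$

*Bousquet's inequality* [15]. Let $W=\sup_f\sum_jf(Z_j)$, over a countable class of centred real functions with $|f|\le B$ and variance at most one. Then

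$$\Pr\big(W>\mathbb EW+\sqrt{2\ell(n+2B\,\mathbb EW)}+B\ell/3\big)\le e^{-\ell}. \tag{A2}$$

All our processes are continuous, so their suprema reduce to countable ones.

### Appendix A.1. Auxiliary Lemmas

For a probability measure $\nu$ and a bounded real function $h$, put $\Phi(h)=\log\int e^h\,d\nu$. Let $\xi_j=\sqrt2\cos\vartheta_j$, where the $\vartheta_j$ are independent, uniform on $[0,2\pi)$, and independent of all samples. Thus $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=1$.

**Lemma A1.** *Let $\nu$ be a centred Gaussian measure on $\mathbb R^m$. For all $v_j\in\mathbb R^m$ and $a_j\in\mathbb C$,*

$$\mathbb E\log\int\exp\Big(\sum_{j=1}^n\xi_j\Re(a_je^{i\theta^Tv_j})\Big)\nu(d\theta)\le\frac14\sum_{j=1}^n|a_j|^2.$$

A direct application of Jensen's inequality would give $1/2$ in place of $1/4$.

**Proof.** Write $a_j=|a_j|e^{i\omega_j}$ and define

$$F_\pm(\theta)=2^{-1/2}\sum_j|a_j|\cos(\vartheta_j\pm\omega_j+\theta^Tv_j).$$

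Then

$$F_+(s+\theta)+F_-(s-\theta)=\sum_j\sqrt2\cos(\vartheta_j+s^Tv_j)\,\Re(a_je^{i\theta^Tv_j}).$$

Let $I(s)$ be the integral of the exponential of this expression against $\nu(d\theta)$. Since the phases are uniform, $I(s)$ has the same law as $I(0)$ for every $s$.

If $s,\theta$ are independent with law $\nu$, then $s+\theta$ and $s-\theta$ are independent with a common Gaussian law $\nu'$. Hence

$$\mathbb E\log I(0)=\mathbb E\int\log I\,d\nu\le\mathbb E\log\int I\,d\nu=\sum_\pm\mathbb E\log\int e^{F_\pm}\,d\nu'.$$

Since $\mathbb Ee^{a\cos\vartheta}\le e^{a^2/4}$, Jensen's inequality bounds each of the two terms by $\sum_j|a_j|^2/8$. □

**Lemma A2.** *Let $A_1,\dots,A_n$ and $B_1,\dots,B_n$ be i.i.d. copies of bounded, centred, real random functions $A$ and $B$. Suppose that, for all $\theta,\theta'$,*

$$\mathbb E(A(\theta)-A(\theta'))^2\le\mathbb E(B(\theta)-B(\theta'))^2+\delta.$$

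*Then*

$$\mathbb E\Phi\Big(\sum_jA_j\Big)\le\mathbb E\Phi\Big(\sum_jB_j\Big)+\frac{n\delta}4+\frac n3\big(\mathbb E\|A\|_\infty^3+\mathbb E\|B\|_\infty^3\big).$$

**Proof.** Let $\langle\cdot\rangle$ denote averaging over independent $\theta,\theta'$ with law proportional to $e^h\nu$. The third derivative of $s\mapsto\Phi(h+sa)$ is a third central moment of $a$, so its modulus is at most $2\|a\|_\infty^3$. Therefore

$$\Big|\Phi(h+a)-\Phi(h)-\langle a(\theta)\rangle-\tfrac14\langle(a(\theta)-a(\theta'))^2\rangle\Big|\le\tfrac13\|a\|_\infty^3.$$

Take the two sequences independent and replace $A_j$ by $B_j$ one at a time, with $h$ the sum of the other terms. The linear terms have expectation zero. The expected quadratic term of $A_j$ exceeds that of $B_j$ by at most $\delta/4$. □

**Gaussian smoothing.** Put $\theta=(\gamma,\tau)\in\mathbb R^{d+1}$ and $e_\theta=e^{i\tau}e_\gamma$. A supremum of moduli over $\|\gamma\|\le t$ is then a supremum of real parts over $\Theta=\{\|\gamma\|\le t,\ |\tau|\le\pi\}$. For $0<\rho\le1$, take

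$$N_\theta=N\Big(\theta,\frac{\rho^2}dI_{d+1}\Big),\qquad \nu=N\Big(0,\frac{t^2+\rho^2}dI_d\Big)\otimes N\Big(0,\pi^2+\frac{\rho^2}d\Big).$$

For $\theta\in\Theta$, the formula for Gaussian relative entropy gives

$$\mathrm{KL}(N_\theta\|\nu)\le\frac d2\log\Big(1+\frac{t^2}{\rho^2}\Big)+\frac12\log\Big(1+\frac{\pi^2d}{\rho^2}\Big)\le K_\rho:=d\log\frac{4t}{\rho^2}.$$

Here we used $1+da\le(1+a)^d$ and $(t^2+1)(\pi^2+1)\le16t^2$. The variational inequality for relative entropy now yields

$$\sup_{\theta\in\Theta}\int h\,dN_\theta\le K_\rho+\Phi(h). \tag{A3}$$

Also,

$$\int e_{\theta'}\,N_\theta(d\theta')=k_\rho e_\theta,\qquad k_\rho=e^{-\rho^2q/2},\qquad q(z)=\frac{\|z\|^2+1}d.$$

**Lemma A3.** *Let $P\in\mathcal P$ and $t\ge3$. For a bounded complex function $w$, put $M(w)=\mathbb E\sup_{\|\gamma\|\le t}|\mathbb G_n(we_\gamma)|$, and let $\|w\|_2$ be its $L^2(P)$ norm. Then*

$$M((1-k_\rho)w)\le C\|w\|_\infty\,\rho\sqrt{K_\rho}, \tag{A4}$$

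$$M(w)\le(\|w\|_2+C\eta\|w\|_\infty)\sqrt H,\qquad M(1)\le C\sqrt H. \tag{A5}$$

**Proof.** Symmetrise with independent uniform signs and apply (A3). Conditionally on the sample, Jensen's inequality and $\cosh a\le e^{a^2/2}$ bound the term $\Phi$. Taking expectations gives

$$M(k_\rho w)\le2\inf_{\lambda>0}\Big(\frac{K_\rho}\lambda+\frac{\lambda\|w\|_2^2}2\Big)\le3\|w\|_2\sqrt{K_\rho}. \tag{A6}$$

Next, write

$$1-k_\rho=\int_0^\rho k_{\sigma/2}\,m_\sigma\,d\sigma,\qquad m_\sigma=\sigma qe^{-3\sigma^2q/8}.$$

Each $m_\sigma$ is bounded. Since $m_\sigma^2\le4q/(3e)$ and $\mathbb Eq\le2$, we have $\|m_\sigma\|_2\le1$. By (A6), the left side of (A4) is at most $3\|w\|_\infty\int_0^\rho\sqrt{K_{\sigma/2}}\,d\sigma$. Now $K_{\sigma/2}=K_\rho+2d\log(2\rho/\sigma)$ and $K_\rho\ge d$, which proves (A4). Taking $\rho=1$ in (A4) and (A6) gives $M(1)\le C\sqrt H$.

For the sharp bound, apply Lemma A2 with $\delta=0$ to

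$$A_j=\frac\lambda{\sqrt n}\Re\big((we_\theta)(Z_j)-\mathbb E(we_\theta)\big),\qquad B_j=\frac\lambda{\sqrt n}\xi_j\Re(we_\theta)(Z_j).$$

Apply Lemma A1 conditionally on the sample, with $v_j=(Z_j,1)$. Together with (A3), this gives

$$\lambda M(k_\rho w)\le K_\rho+\frac{\lambda^2\|w\|_2^2}4+\frac{C\lambda^3\|w\|_\infty\|w\|_2^2}{\sqrt n}.$$

We may assume $\|w\|_2>0$ and choose $\lambda=2\sqrt{K_\rho}/\|w\|_2$. Then

$$M(k_\rho w)\le\|w\|_2\sqrt{K_\rho}+C\|w\|_\infty K_\rho/\sqrt n.$$

Finally, choose

$$\rho=1/\log t,\qquad\text{so that}\qquad \rho\le\epsilon_t\le1,\quad K_\rho\le(1+2\epsilon_t^2)H. \tag{A7}$$

Adding (A4) proves the first inequality in (A5). □

**Lemma A4.** *Let $f_\gamma(x,y)=(e^{i\alpha^Tx}-\phi_X(\alpha))(e^{i\beta^Ty}-\phi_Y(\beta))$. For every law $P$, we have $\mathbb E|f_\gamma-\mathbb Ef_\gamma|^2\le1$.*

**Proof.** Multiply $e^{i\alpha^TX}$ and $e^{i\beta^TY}$ by constants of modulus one to obtain $V,W$ with means $a,b\in[0,1]$. Put

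$$s=\sqrt{(1-a^2)(1-b^2)},\qquad c_+=\mathbb E(V-a)(W-b),\qquad c_-=\mathbb E(V-a)(\overline W-b).$$

Cauchy–Schwarz gives $|c_-|\le s$ and $s+ab\le1$. Using $|V-a|^2=1-a^2-2a\Re(V-a)$ and its analogue for $W$, the variance equals

$$s^2+2ab\Re(c_++c_-)-|c_+|^2=s^2+2ab\Re c_-+a^2b^2-|c_+-ab|^2\le(s+ab)^2\le1.$$

This proves the lemma. □

### Appendix A.2. Proof of Theorem 1

**Step 1. Linearisation.** Expanding the product of the marginal ECFs gives

$$\Delta_n(\gamma)-\Delta(\gamma)=n^{-1/2}\mathbb G_nf_\gamma-n^{-1}(\mathbb G_ne_{(\alpha,0)})(\mathbb G_ne_{(0,\beta)}).$$

By Lemma A4 and Cauchy–Schwarz, the expected modulus is at most $n^{-1/2}+n^{-1}$. Evaluating at a maximiser of $|\Delta|$ in the ball proves (4).

Let $S$ and $S_0$ be the suprema of $|\mathbb G_nf_\gamma|$ and $|\mathbb G_ne_\gamma|$ over $\|\gamma\|\le t$. Then $S\le3S_0$ and

$$D_n\le S/\sqrt n+S_0^2/n. \tag{A8}$$

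By (A1) and (A5),

$$\mathbb ES_0^2\le CH,\qquad \Pr\big(S_0^2>C(H+\ell)\big)\le e^{-\ell}. \tag{A9}$$

Since $D_n\le2$, the remaining claims are trivial for $r>1/2$ once $C$ is large. Assume $r\le1/2$ and fix $\rho$ as in (A7). Steps 2 and 3 prove

$$\mathbb ES\le(\kappa+C\eta)\sqrt H. \tag{A10}$$

**Step 2. Cases 1 and 2.** Define

$$Tg(x,y)=g(x,y)-\int g(x,y')P_Y(dy')-\int g(x',y)P_X(dx')+\int g\,dP_0.$$

This is an orthogonal projection in $L^2(P_0)$, and $Te_\gamma=f_\gamma$.

First consider $g=(1-k_\rho)e_\gamma$. The empirical process of either marginal integral in $Tg$ is a conditional expectation of the empirical process of $g$ for a sample from $P_0$. Since $P_0\in\mathcal P$, Jensen's inequality and (A4), applied under $P$ and $P_0$, give

$$\mathbb E\sup_{\|\gamma\|\le t}|\mathbb G_nT((1-k_\rho)e_\gamma)|\le C\eta\sqrt H. \tag{A11}$$

For the remaining part, put $h(\theta)=\lambda\Re\mathbb G_nTe_\theta$. We claim that, for $0<\lambda\le\sqrt n$,

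$$\mathbb E\Phi(h)\le\kappa^2\lambda^2/4+C\lambda^3/\sqrt n. \tag{A12}$$

In Case 1, the centred variable $\Re(Te_\theta-\mathbb ETe_\theta)$ is bounded by $5$ and has variance at most one. Taylor's formula gives $\log\mathbb Ee^{h(\theta)}\le\lambda^2/2+C\lambda^3/\sqrt n$, and Jensen's inequality gives (A12).

In Case 2, let $g=\Re(e_\theta-e_{\theta'})$. The function $Tg$ is a linear combination of exponentials whose coefficients have absolute sum at most $8$. The corresponding sum for $(Tg)^2$ is at most $64$. By the definition of $U$,

$$\operatorname{Var}_P(Tg)\le\int(Tg)^2\,dP_0+64U\le\int g^2\,dP_0+64U.$$

Use Lemma A2 to compare the summands of $h$ with $B_j=\lambda n^{-1/2}\xi_j\Re e_\theta(Z_j')$, where $Z_j'\sim P_0$, taking $\delta=64U\lambda^2/n$. Lemma A1 then gives (A12) with $\kappa^2=1+64U$.

In both cases, choose $\lambda=2\sqrt H/\kappa\le\sqrt n$. By (A3), (A7) and (A12),

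$$\mathbb E\sup_{\|\gamma\|\le t}|\mathbb G_nT(k_\rho e_\gamma)|\le\frac{K_\rho}\lambda+\frac{\kappa^2\lambda}4+\frac{C\lambda^2}{\sqrt n}\le(\kappa+C\eta)\sqrt H.$$

Adding (A11) proves (A10).

**Step 3. Case 3.** Put $w_\alpha=e^{i\alpha^Tx}-\phi_X(\alpha)$ and

$$S_X=\sup_{\|\gamma\|\le t,\ \|\alpha\|\le R}|\mathbb G_n(w_\alpha e_{(0,\beta)})|,\qquad S_R=\sup_{\|\gamma\|\le2R}|\mathbb G_ne_\gamma|.$$

Define $S_Y$ symmetrically. Distinguishing whether each of $\|\alpha\|,\|\beta\|$ exceeds $R$ gives

$$S\le\max\{S_0,S_X,S_Y,3S_R\}+2b(R)S_0. \tag{A13}$$

By (A5), $\mathbb ES_0\le(1+C\eta)\sqrt H$ and $\mathbb ES_R\le C\sqrt{d\log R}$.

To bound $S_X$, let $V(\alpha)=\sup_{\|\beta\|\le t}|\mathbb G_n(w_\alpha e_{(0,\beta)})|$. Since $\|w_\alpha\|_2\le1$ and $\|w_\alpha\|_\infty\le2$, inequalities (A1) and (A5) give, for all $\alpha$ and $\lambda>0$,

$$\mathbb Ee^{\lambda(V(\alpha)-m)}\le e^{2\lambda^2},\qquad m=(1+C\eta)\sqrt H.$$

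Let $\widetilde V(\alpha)$ and $\widetilde w_\alpha$ be the averages of $V(\alpha')$ and $w_{\alpha'}$ over $\alpha'\sim N(\alpha,\rho^2I/d)$. Apply (A3) to $\lambda(V-m)$, with $R$ in place of $t$, and optimise $\lambda$. This gives

$$\mathbb E\sup_{\|\alpha\|\le R}\widetilde V(\alpha)\le m+\sqrt{8d\log(4R/\rho^2)}.$$

Moreover, $|\mathbb G_n(\widetilde w_\alpha e_{(0,\beta)})|\le\widetilde V(\alpha)$. With $v(x)=1-e^{-\rho^2\|x\|^2/(2d)}$, we have

$$w_\alpha-\widetilde w_\alpha=ve^{i\alpha^Tx}-\mathbb E\big(v(X)e^{i\alpha^TX}\big),\qquad \mathbb Ev^2\le\mathbb Ev\le\rho^2/2.$$

This difference contributes at most $M(v)+\rho^2\mathbb ES_0\le C\eta\sqrt H$ to $\mathbb ES_X$. Since $d\log(4/\rho^2)\le2\epsilon_t^2H$, we obtain

$$\mathbb ES_X\le(1+C\eta)\sqrt H+C\sqrt{d\log R}.$$

The same bound holds for $S_Y$. By (A1), the expectation of the maximum in (A13) exceeds the largest of the four expectations by at most $C$. As $\epsilon_t\sqrt H\ge1$, this proves (A10).

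**Step 4. Final bound.** The expectation bound follows from (A8)–(A10). Apply (A2) to the functions $\Re(e^{i\tau}(f_\gamma-\mathbb Ef_\gamma))$, using Lemma A4 and $B=5$. Since $\mathbb ES/\sqrt n\le Cr$, with probability at least $1-e^{-\ell}$,

$$\frac S{\sqrt n}\le\frac{\mathbb ES}{\sqrt n}+\sqrt{\frac{2\ell}n(1+Cr)}+\frac{5\ell}{3n}\le(\kappa+C\eta)r+\sqrt{\frac{2\ell}n}+\frac{C\ell}n.$$

The last step uses $2r\sqrt{\ell/n}\le r^2+\ell/n$. Combining this with (A8) and (A9) proves (3). □

### Appendix A.3. Proof of Proposition 1

In this proof, $o(1)$ refers to $t\to\infty$ with $\delta$ fixed. It is uniform in $n$, and also in the dimensions in setting (II). Write $\mathbb E_0$ for expectation under $P_0$ or $P_0^n$.

**Step 1. Reduction to three estimates.** We will construct centred functions $h_\alpha(X)$ and $h_\beta(Y)$ of modulus at most $2$, and a law $\mu$ under which $\alpha,\beta$ are independent and have norm at most $t/2$. For $u\le1/16$, set

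$$g_\gamma=2\Re(h_\alpha h_\beta),\qquad dP_\gamma=(1+ug_\gamma)\,dP_0.$$

Then $P_\gamma\in\mathcal F$, and its function $\Delta$ is $\omega\mapsto u\mathbb E_0g_\gamma e_\omega$. We will also find a set $\mathcal N$ of pairs $(\gamma,\gamma')$ such that, for large $t$,

$$\mathbb E_0g_\gamma^2\le2+o(1),\qquad |\mathbb E_0g_\gamma e_\gamma|\ge1-\delta\qquad\text{uniformly in }\gamma, \tag{A14}$$

$$\mu^{\otimes2}(\mathcal N)\le e^{-(1-o(1))H}, \tag{A15}$$

$$\int_{\mathcal N^c}\exp\big(H|\mathbb E_0g_\gamma g_{\gamma'}|\big)\,d\mu^{\otimes2}\le1+o(1). \tag{A16}$$

These estimates imply the proposition. Indeed, (A14) gives $U^t(P_\gamma)\ge(1-\delta)u$. Let $\Lambda_\gamma=\prod_j(1+ug_\gamma(Z_j))$. Under $P_\gamma^n$, Taylor's formula shows that $\log\Lambda_\gamma$ has mean at most $nu^2(1+o(1)+Cu)$ and variance at most $Cnu^2$.

Recall that $nu^2\le(1-\delta)^2H$. For small $u_0$ and large $t_0$, the mean is therefore at most $(1-\delta)H-\delta H/4$. Chebyshev's inequality gives

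$$p:=\sup_\gamma P_\gamma^n\big(\log\Lambda_\gamma>(1-\delta)H\big)\le\frac C{\delta^2H}=o(1).$$

Define

$$\Lambda=\int\Lambda_\gamma\,d\mu,\qquad \widetilde\Lambda=\int\Lambda_\gamma\mathbf 1\{\log\Lambda_\gamma\le(1-\delta)H\}\,d\mu.$$

Then $\widetilde\Lambda\le\Lambda$ and $\mathbb E_0\widetilde\Lambda\ge1-p$. To bound the second moment, use the truncation on $\mathcal N$. On its complement, use $\mathbb E_0\Lambda_\gamma\Lambda_{\gamma'}=(1+u^2\mathbb E_0g_\gamma g_{\gamma'})^n$. By (A15) and (A16),

$$\mathbb E_0\widetilde\Lambda^2\le e^{(1-\delta)H}\mu^{\otimes2}(\mathcal N)+1+o(1)=1+o(1).$$

Consequently,

$$\mathbb E_0|\Lambda-1|\le p+\big(\mathbb E_0\widetilde\Lambda^2-1+2p\big)^{1/2}=o(1),$$

which gives the total variation bound.

We describe each construction for $X$; the one for $Y$ is analogous. Each defines when two frequencies are *near*. The set $\mathcal N$ consists of the pairs for which both $\alpha,\alpha'$ and $\beta,\beta'$ are near. Put

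$$O_X=\max\{|\mathbb Eh_\alpha h_{\alpha'}|,\ |\mathbb Eh_\alpha\overline{h_{\alpha'}}|\},$$

and define $O_Y$ similarly. Independence under $P_0$ gives

$$|\mathbb E_0g_\gamma g_{\gamma'}|\le4O_XO_Y\le16\min\{O_X,O_Y\}. \tag{A17}$$

**Step 2. Setting (I).** Choose a set $A$ with $P_X(A)\ge1-\delta/3$ on which the density of $X$ is bounded. Let $\chi$ be the CF of $X$ conditioned on $A$, and put

$$h_\alpha(x)=\mathbf 1_A(x)\big(e^{i\alpha^Tx}-\chi(\alpha)\big).$$

By Plancherel's theorem, $\chi\in L^2$. Thus, for $\zeta=(\log t)^{-2}$, the set $\Gamma=\{|\chi|>\zeta\}$ has volume $O(\log^4t)$. Draw $\alpha$ uniformly from

$$\{\alpha:\|\alpha\|\le t/2,\ \alpha\notin\Gamma,\ 2\alpha\notin\Gamma\},$$

whose volume has order $t^{d_X}$. Call $\alpha,\alpha'$ near if $\alpha+\alpha'$ or $\alpha-\alpha'$ belongs to $\Gamma$. This has probability $O(t^{-d_X}\log^4t)$, which proves (A15).

We have $\overline{h_\alpha}=h_{-\alpha}$ and

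$$\mathbb Eh_\alpha h_{\alpha'}=\mathbb Eh_\alpha e^{i\alpha'^TX}=P_X(A)\big(\chi(\alpha+\alpha')-\chi(\alpha)\chi(\alpha')\big).$$

Hence $O_X\le2\zeta$ unless the frequencies are near. Since $H\zeta\to0$, (A17) gives (A16). The same identity gives

$$|\mathbb Eh_\alpha^2|\le2\zeta,\qquad (1-\delta/3)(1-\zeta^2)\le\mathbb E|h_\alpha|^2\le1,$$

and

$$\mathbb E_0g_\gamma e_\gamma=\mathbb E|h_\alpha|^2\,\mathbb E|h_\beta|^2+\mathbb Eh_\alpha^2\,\mathbb Eh_\beta^2,\qquad \mathbb E_0g_\gamma^2=2\Re\,\mathbb E_0g_\gamma e_\gamma.$$

This proves (A14).

**Step 3. Setting (II).** Draw $\alpha$ uniformly from the shell $t/4\le\|\alpha\|\le t/2$. Put

$$h_\alpha(x)=e^{i\alpha^Tx}-v_\alpha(x),\qquad v_\alpha(x)=e^{-\|\alpha\|^2/2}\Big(1+i\sqrt e\,\|\alpha\|\sin\frac{\alpha^Tx}{\|\alpha\|}\Big).$$

For a standard Gaussian $G$, we have $\mathbb EG\sin G=e^{-1/2}$ and $\mathbb EGe^{iaG}=iae^{-a^2/2}$. Thus $h_\alpha$ is orthogonal to all affine functions.

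For large $t$, $\|v_\alpha\|_\infty\le t^{-2}$, so $g_\gamma(z)=2\cos(\gamma^Tz)+O(t^{-2})$ uniformly. Since $\mathbb E_0e_{2\gamma}=e^{-2\|\gamma\|^2}$, this proves (A14).

Call $\alpha,\alpha'$ near if $\min_\pm\|\alpha\pm\alpha'\|\le\log t$. The shell has at least half the volume of its outer ball. The probability of being near is therefore at most

$$4(2\log t/t)^{d_X}\le(8\log t/t)^{d_X},$$

which proves (A15).

Let $\varrho$ be the cosine of the angle between $\alpha$ and $\alpha'$. Let $\Pi$ be the orthogonal projection in $L^2(P_X)$ that removes the affine part. For standard jointly Gaussian $G,G'$ with correlation $\varrho$, the orthonormal Hermite polynomials satisfy $\mathbb E\mathsf H_j(G)\mathsf H_k(G')=\varrho^k\mathbf 1\{j=k\}$. Consequently, if $f$ depends only on $\alpha^TX$ and $f'$ only on $\alpha'^TX$, then

$$|\langle\Pi f,\Pi f'\rangle|\le\varrho^2\|f\|_2\|f'\|_2. \tag{A18}$$

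For the exponentials, direct calculation with $a=\alpha^T\alpha'$ gives

$$\langle\Pi e^{i\alpha^TX},\Pi e^{i\alpha'^TX}\rangle=e^{-(\|\alpha\|^2+\|\alpha'\|^2)/2}(e^a-1-a).$$

We have $|e^a-1-a|\le a^2e^{|a|}$, $h_\alpha=\Pi h_\alpha$ and $\overline{h_\alpha}=h_{-\alpha}$. Apply (A18) to the three terms involving $v_\alpha$ or $v_{\alpha'}$. For frequencies that are not near and large $t$, this yields

$$O_X\le\varrho^2\big(t^4e^{-(\log t)^2/2}+3t^{-2}\big)\le\varrho^2/t.$$

By symmetry, assume $d_X\ge d_Y$, and put $s=32\log t/t$. If $\alpha,\alpha'$ are not near, (A17) bounds the exponent in (A16) by $sd_X\varrho^2$. If they are near but $\beta,\beta'$ are not, the exponent is at most $sd_X$.

The directions of $\alpha,\alpha'$ are independent and uniform, so

$$\mathbb E\varrho^{2k}=\frac{(2k-1)!!}{d_X(d_X+2)\cdots(d_X+2k-2)}\le\frac{(2k-1)!!}{d_X^k}.$$

Hence $\mathbb Ee^{sd_X\varrho^2}\le(1-2s)^{-1/2}$ for $s<1/2$. The integral in (A16) is therefore at most

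$$(1-2s)^{-1/2}+(8e^s\log t/t)^{d_X}=1+o(1),$$

uniformly in both dimensions. □

### Appendix A.4. Remaining Proofs

We first record a consequence of Proposition 1. Put $Q=\int P_\gamma^n\,d\mu$ and $v=(1-\delta)u$. Every estimator satisfies

$$\mathbb E_0|\widehat U|+\sup_\gamma\mathbb E_{P_\gamma}|\widehat U-U^t(P_\gamma)|\ge\int|\widehat U|\,dP_0^n+\int(v-\widehat U)_+\,dQ\ge v(1-\delta).$$

The last step uses $|a|+(v-a)_+\ge v$ and $\mathrm{TV}(P_0^n,Q)\le\delta$. Thus

$$\mathcal R(\mathcal F)\ge(1-\delta)^2u/2. \tag{A19}$$

For upper bounds, we use the following inequality, valid for every $\kappa_0>0$:

$$\big|(U_n^t-\kappa_0r/2)_+-U^t\big|\le\kappa_0r/2+(U^t-U_n^t)_++(D_n-\kappa_0r)_+. \tag{A20}$$

Suppose (1) holds and Theorem 1 applies with $\kappa=\kappa_0+o(1)$. By (4) and integration of (3), the last two terms have total expectation $o(r)+O(n^{-1/2})=o(r)$.

**Proof of Theorem 2.** In setting (I), a fixed rescaling places $\mathcal F$ in $\mathcal P$ and changes $r$ by a factor $1+o(1)$. The Riemann–Lebesgue lemma gives $b(R)\to0$. In setting (II), $b(R)=e^{-R^2/2}$.

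Case 3 with $R=\log t$ therefore gives $\kappa=1+o(1)$ uniformly over $\mathcal F$. Theorem 1 and (A20) yield both upper bounds. For the minimax lower bound, take $u=(1-\delta)r$ in (A19), pass to the limit, and let $\delta\downarrow0$.

With the same $u$, (4) and Markov's inequality give

$$Q\big(U_n^t<((1-\delta)^2-\delta)r\big)\le\frac2{\delta\sqrt H}.$$

This event has probability at most $\delta+o(1)$ under $P_0^n$. Letting $\delta\downarrow0$ gives $\liminf\mathbb E_0U_n^t/r\ge1$, which is the lower bound for the empirical estimator. □

**Proof of Theorem 3.** The finite-sample upper bound follows from Case 1 of Theorem 1 and $|U_n^t-U^t|\le1$. The class $\mathcal P$ contains the class $\mathcal F$ of setting (II). Thus (A19), with $\delta=1/2$ and $u=\min\{u_0,r/2\}$, gives the finite-sample lower bound. The asymptotic bounds follow from Theorem 2 and from (A20) with $\kappa_0=\sqrt2$. □

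**Proof of Corollary 1.** Under the null hypothesis, Case 2 gives $\kappa=1$. Taking $\ell=\delta^2H/8$ in (3) shows that the type I error is eventually at most $2e^{-\delta^2H/8}$. By (4), the type II error is at most $2/(\delta\sqrt H)$.

For the second assertion, apply Proposition 1 in setting (II), with any parameter $\delta'\in(0,\delta/2]$ and $u=(1-\delta')r$. The laws $P_\gamma$ belong to the alternative. The sum of the errors is therefore eventually at least $1-\delta'$, and $\delta'$ is arbitrary. □

**Proof of Corollary 2.** For $t=n^{1/(2s)}$, every law in $\mathcal F_s$ satisfies $0\le U-U^t\le n^{-1/2}=o(r)$. Theorem 2 gives the upper bound.

For the lower bound, take $t=(\sqrt n/\log n)^{1/s}$ and use the Gaussian construction with $u=(1-\delta)r$. Each $g_\gamma$ is a combination of exponentials with frequencies of norm at most $t$ and absolute coefficient sum at most $8$. Under $P_\gamma$, therefore,

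$$|\Delta(\omega)|\le8u\exp\big(-(\|\omega\|-t)_+^2/2\big).$$

It follows that $\sup_\omega\|\omega\|^s|\Delta(\omega)|=O(ut^s)=O((\log n)^{-1/2})$. Thus $P_0$ and all the $P_\gamma$ belong to $\mathcal F_s$ for large $n$.

Since $U\ge U^t$ and $U(P_0)=0$, the argument for (A19) also applies to estimating $U$. Finally, $\log t\sim(\log n)/(2s)$, and letting $\delta\downarrow0$ completes the proof. □
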